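# MINIMUM-CAPACITY PREDICTION: THE LIMIT OF RESIDUAL CONTRASTIVE REFINEMENT WITH FINITELY MANY NEGATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Residual Lebesgue-contrastive prediction refines a conformal score by repeatedly classifying each response against $M$ self-normalized negatives drawn around it. With infinitely many negatives, one stage returns the conditional density $p$. We ask where the stages lead when $M$ is fixed. Without boundary weighting, the population iteration is a Sinkhorn algorithm whose constraints can be infeasible; for Gaussian responses they are infeasible at every $M$. We prove that score differences nevertheless converge, in the extended reals, to a limit independent of the initial fit. The leading term is a Huber–Strassen derivative, whose superlevel sets minimize the chance of containing a negative rather than volume. For an anisotropic Gaussian and proposal width $\sigma\le1$, this inflates volume exponentially in the dimension $d$ unless $\log M\gtrsim\sigma^2d$. Narrow proposals repair the geometry: for every $M\ge2$, the limit tends to an explicit power $p^{\kappa_M}$ as $\sigma\to0$. For Gaussian proposals, $\kappa_M\to1/2$ as $M\to\infty$, and two negatives suffice with inverse width and stage count polynomial in $d$.

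## 1 INTRODUCTION

Fix a covariate value, and let the response $Y\in\mathbb R^d$ have conditional law $P$ with density $p$ relative to Lebesgue measure $\mu$. Surround it with negatives $Y_j=Y+Z_j$, $j=1,\dots,M$, where the $Z_j$ are i.i.d. with density $q$ and independent of $Y$. For $\alpha\in(0,1)$, the *minimum-capacity problem* is

$$\underset{C\subseteq\mathbb R^d}{\text{minimize}}\quad H_M(C):=\mathbb P(Y_j\in C\text{ for some }j)\qquad\text{subject to}\quad P(C)\ge1-\alpha.\tag{1}$$

With $\mu$ in place of the hitting capacity $H_M$, the solution would be the highest-density region (HDR) $C^\star_\alpha=\{p\ge c_\alpha\}$, which we assume has probability exactly $1-\alpha$.

Lebesgue-contrastive prediction (LECP; Anonymous, 2027) uses such negatives to learn the HDR. Its residual variant, Res-LECP, reweights them by the current score, normalizes the weights, and adds a fitted logistic correction to the score. The accompanying theory identifies the correction for the exact reference distribution and justifies self-normalization as $M\to\infty$. At finite $M$, however, every stage is biased, and more training data does not remove the bias. Do later stages correct it or accumulate it?

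We show that the accumulated corrections are governed by (1). With temperature $\beta$ and step size $\eta$, the unweighted population score after $b$ stages is

$$s^{[b]}=s^{[0]}-\beta\eta b\,\log\frac{dP}{dH_M}+O(\sqrt b),\tag{2}$$

where the derivative is in the sense of Huber & Strassen (1973) and the remainder is measured in a weighted $L^1$ norm. Neither the base fit nor the importance correction enters the leading term.

Our contributions are threefold: (1) we prove convergence for arbitrary positive densities, identify the leading term, and characterize when a fixed point exists; (2) we show that narrow proposals recover every HDR from as few as two negatives, with a bound polynomial in the dimension; (3) we show that wider proposals can lose an exponential factor in volume, even from the oracle score and with boundary weighting.

## 2 RELATED WORK

**Contrastive learning with local negatives.** Gustafsson et al. (2020) estimate conditional normalizers with response-centered proposals. Conditional noise-contrastive estimation (Ceylan & Gutmann, 2018) and ranking objectives (Ma & Collins, 2018) are consistent at finite $M$; both include the observed response in the normalization, which Res-LECP does not. Chatterjee & Diaconis (2018) determine how many draws one importance-sampling estimate needs. We study the iteration whether or not $M$ reaches that number.

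**Matrix scaling and choice models.** The finite counterpart of our iteration is Zermelo's algorithm for choice models (Hunter, 2004), an instance of Sinkhorn scaling (Qu et al., 2023). Its limit in infeasible problems has been identified for finite matrices (Baradat & Ventre, 2024; Hayashi et al., 2024), and these are the closest earlier results. On general spaces, Csiszár & Tusnády (1984) obtain convergence of the divergence values. Convergence of the couplings is proved by Rüschendorf (1995) and Nutz & Wiesel (2023) for feasible problems whose reference has a density relative to the product of the marginals. Our problem is continuous, singular and possibly infeasible, and we know of no earlier limit theorem covering it. We adapt the standard entropy telescoping argument (see Léger, 2021); the new ingredient is a stability estimate uniform over all scores (Lemma 1).

**Capacities and square-root weights.** Proposition 2 specializes the least-favorable construction of Huber & Strassen (1973), and the feasibility condition $P\le H_M$ is of the type found by Border (1991) for auctions. Square roots of densities arise in locally balanced proposals (Zanella, 2020) and bistochastic kernel scaling (Marshall & Coifman, 2019). Here $1/2$ is the limit of a family of finite-$M$ exponents.

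## 3 RESIDUAL REFINEMENT WITH FINITELY MANY NEGATIVES

### 3.1 The Effective Reference

A *selection rule* $W=(W_1,\dots,W_M)$ is a probability vector depending measurably on $(Y,Z_1,\dots,Z_M)$. Its marginal is $\pi_W(A)=\mathbb E\sum_jW_j\mathbf 1\{Y_j\in A\}$. We identify measures with their densities and write $\bar q=p*q$. Every rule satisfies

$$\pi_W(A)\le H_M(A),\qquad \pi_W\le M\bar q.\tag{3}$$

For a score $s$, put $u=-s/\beta$. Self-normalized importance sampling is the rule $W^u_j\propto e^{u(Y_j)}/q(Z_j)$, with marginal

$$\pi_u(y)=M\,\mathbb E\left[\frac{e^{u(y)}}{e^{u(y)}/q(y-Y)+\sum_{j\ge2}e^{u(Y_j)}/q(Z_j)}\right].\tag{4}$$

Given a boundary weight $w\in[w_{\min},1]$, the expectation of the residual loss in Anonymous (2027, Eq. 12) is the logistic risk for $wp$ against $\pi_{u+\log w}$. Pointwise minimization gives the correction $\beta\log\{\pi_{u+\log w}/(wp)\}$. The intended reference, by contrast, is $\nu=we^u/\int we^u\,d\mu$.

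**Proposition 1** (Saturation of one stage)**.** *If $q$ is positive and bounded and $\nu$ is well defined, then*

$$\frac{M\bar q}{1+(M-1)\|q\|_\infty/\nu}\le\pi_{u+\log w}\le M\bar q.$$

Wherever $\nu\gg M\|q\|_\infty$, the actual reference is therefore essentially $M\bar q$, whatever the current score.

### 3.2 Stages and Regions

For $\eta\in(0,1]$, the population stages are

$$u_{b+1}=u_b+\eta\log\frac{w_b\,p}{\pi_{u_b+\log w_b}}.\tag{5}$$

Section 4 takes $w_b\equiv1$, which is the setting $w_{\min}=1$ of Res-LECP, and Section 5 allows general weights. With $w_b\equiv1$ and $\eta=1$, the iteration alternately rescales the rule to have marginal $p$ and to sum to one. This is Sinkhorn's algorithm.

The stage-$b$ region is any set $\widehat C_b$ with $P(\widehat C_b)=1-\alpha$ and $\{u_b>\tau\}\subseteq\widehat C_b\subseteq\{u_b\ge\tau\}$ for some $\tau$. It idealizes level fitting and calibration, with ties broken arbitrarily.

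## 4 THEORETICAL ANALYSIS

**Assumption 1** (Positivity and integrability)**.** *The densities $p,q$ are positive and finite, $u_0$ is real-valued, and $u_0(Y_1)$ and $\log q(Z_1)$ are integrable.*

Under this assumption, $K:=\mathbb E\max_j\log(1/W^{u_0}_j)$ is finite. Since $P$ is equivalent to $\mu$, convergence in probability below also gives convergence in Lebesgue measure on bounded sets.

### 4.1 Population Target and Convergence

**Proposition 2** (Minimum-capacity regions)**.** *Under Assumption 1, there is a unique marginal $\pi^\star$ of a selection rule such that $\rho:=p/\pi^\star$ satisfies $\pi^\star(A)=H_M(A)$ for all its superlevel sets, $A=\{\rho>c\}$ or $\{\rho\ge c\}$. Moreover, $0<\rho<\infty$ almost everywhere, each such $A$ solves (1) at coverage $P(A)$, and $\|\pi^\star-p\|_1\le\|\pi_W-p\|_1$ for every rule $W$.*

The function $\rho$ is the derivative in (2). For $M=1$ it equals $p/\bar q$, the target of the ablation of LECP that omits importance weights.

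**Theorem 1** (Limit of residual refinement)**.** *Suppose Assumption 1 holds and $M\ge2$.*

(i) ***Leading term.*** *We have $\sum_{b\ge0}\mathrm{KL}(\pi^\star\|\pi_{u_b})\le K/\eta$, and*

$$\left\|\frac{u_b-u_0}{\eta b}-\log\rho\right\|_{L^1(\pi^\star)}\le\frac K{\eta b}+\sqrt{\frac{2K}{\eta b}}.\tag{6}$$

(ii) ***Regions.*** *Let $A$ be a superlevel set of $\rho$. If $P(A)\le1-\alpha$, then $P(A\setminus\widehat C_b)\to0$. If $P(A)\ge1-\alpha$, then $P(\widehat C_b\setminus A)\to0$.*

(iii) ***Full limit.*** *There is a function $\Lambda$ with values in $[-\infty,\infty]$, depending only on $(p,q,M)$, such that*

$$u_b(y)-u_b(y')\longrightarrow\Lambda(y,y')\quad\text{in }P\otimes P\text{-probability}.$$

*If $\Lambda\ne0$ almost everywhere, then for every $\alpha$ the regions converge in $P$-measure to a set independent of $u_0$ and $\eta$.*

(iv) ***Fixed points.*** *A real-valued $u$ with $\pi_u=p$ exists if and only if $H_M(A)>P(A)$ whenever $0<P(A)<1$.*

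At coverages attained by superlevel sets of $\rho$, the regions thus converge to solutions of (1). On sets where $\rho$ is constant, part (iii) supplies the remaining ordering.

Light tails exclude fixed points at every $M$. Suppose the first coordinate satisfies $\liminf_{r\to\infty}\mathbb P(Y^{(1)}>r+1)/\mathbb P(Y^{(1)}>r)=0$, as it does for Gaussians. For a suitable $r$, the set $A=\{y^{(1)}\le r+1\}$ has

$$1-H_M(A)\ge\mathbb P(Y^{(1)}>r)\,\mathbb P(Z_1^{(1)}>1)^M>1-P(A).$$

Hence $\rho$ is nonconstant, and score differences diverge linearly on a set of pairs of positive measure.

### 4.2 Recovery of Highest-Density Regions

Write $\ell=\log p$.

**Assumption 2** (Smooth density and radial proposal)**.** *The function $\ell$ is $C^2$ with bounded Hessian. Also, $Z_j=\sigma\xi_j$, where $\xi_j$ has a fixed continuous, positive, radial density $q_1$ with finite fourth moment.*

The Gaussian scale mixtures used by LECP qualify after a linear change of coordinates. Define

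$$a_j=\frac{1/q_1(\xi_j)}{\sum_i1/q_1(\xi_i)},\qquad \kappa_M=\frac{\mathbb E\sum_ja_j|\xi_j|^2}{2\,\mathbb E\sum_ja_j(1-a_j)|\xi_j|^2}>\frac12.\tag{7}$$

**Theorem 2** (Many negatives and narrow proposals)**.** *Suppose Assumption 1 holds.*

(i) ***Many negatives.*** *For fixed $q$ and $M\to\infty$, $\Lambda(y,y')\to\ell(y)-\ell(y')$ in probability.*

(ii) ***Narrow proposals.*** *Under Assumption 2, for fixed $M\ge2$ and $\sigma\to0$, $\Lambda(y,y')\to\kappa_M\{\ell(y)-\ell(y')\}$ in probability. If $q_1$ is standard Gaussian, then $\kappa_M\to1/2$ as $M\to\infty$.*

*In both regimes, $\limsup_bP(\widehat C_b\triangle C^\star_\alpha)\to0$.*

For Gaussian proposals the two limits do not commute: one order learns $p$ and the other learns $\sqrt p$. Both have the correct level sets. The narrow regime also admits a finite-stage bound.

**Theorem 3** (Two negatives in high dimension)**.** *Suppose Assumption 1 holds with $M=2$, $\eta=1$ and $q=\mathcal N(0,\sigma^2I_d)$, $\sigma\le1$. Let $\ell\in C^3$ have second and third derivatives of operator norm at most one, and let $P$ have Poincaré constant $C_P$. Put $g_b=u_b-\kappa_2\ell$. For independent $Y,Y'\sim P$ and a universal constant $C$,*

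$$\mathbb E\min\{1,|g_b(Y)-g_b(Y')|^2\}\le C(1+C_P)\,d^C\left(\sigma^{1/2}+\sigma^{-3}\sqrt{K/b}\right).\tag{8}$$

Here $K\le\log2+\sqrt d+\sigma\sqrt{2d}\,\mathrm{Lip}(u_0)$. All proofs appear in Appendix A.

## 5 ANALYTICAL STUDIES

### 5.1 Anisotropic Gaussian responses

**Proposition 3** (Volume inflation)**.** *Let $p=\mathcal N(0,\mathrm{diag}(\lambda_1,\dots,\lambda_d))$ and $q=\mathcal N(0,\sigma^2I_d)$. Let $\gamma_A,\gamma_G$ be the arithmetic and geometric means of $\gamma_i=\sigma^2/(\sigma^2+\lambda_i)$. Under Assumption 1, with $\eta=1$ and any weights $w_b\in[w_{\min},1]$,*

$$\liminf_b\left\{\frac{\mu(\widehat C_b)}{\mu(C^\star_\alpha)}\right\}^{2/d}\ge\frac1{\gamma_G}\left(\gamma_A-\frac2d\log\frac{4M}{(1-\alpha)w_{\min}}-\frac{C\max_i\gamma_i}{\sqrt d}\right),$$

*where $C$ depends only on $\alpha$.*

Take half the variances equal to 1 and half equal to 4, with $\sigma\le1$. Then $\gamma_A/\gamma_G>1.106$ and $\gamma_G\ge\sigma^2/\sqrt{10}$. The limiting volume ratio is therefore at least $1.1^{d/2}$ whenever $\log(2M/w_{\min})\le c\sigma^2d$, for some $c>0$ depending on $\alpha$. This includes the oracle start $u_0=\ell$.

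### 5.2 The reported benchmarks

The RF1 experiment of Anonymous (2027) has $d=8$, $M=1000$ and standardized responses, for which its proposal has $\|q\|_\infty\approx0.082$. The reported 90% regions have mean volume about $0.34^8$. Since $H_M(A)\le M\|q\|_\infty\mu(A)$, these figures put their mean capacity at about $0.015$ or less, against coverage $0.9$. By (3), no weighting of the negatives can then imitate the data, which places this benchmark well inside the infeasible regime.

## 6 CONCLUSIONS

At finite $M$, residual refinement forgets the base fit, and its leading term replaces volume by hitting capacity. Density geometry returns with many negatives or with narrow proposals. In the second case the iteration learns a power of the density, which is enough for prediction regions.

**Limitations and future work.** Our results concern population stages and do not model neural fitting. Theorems 1–3 omit boundary weighting, whose exact limit remains open. Theorem 2 controls volume only on bounded sets. The loss in Proposition 3 is a long-run effect that validation-based prefix selection can avoid by stopping early. Split-conformal marginal coverage is unaffected throughout.

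## A THEORETICAL PROOFS

### A.1 Notation and preliminary identities

Write $\langle\phi\rangle_u=\sum_jW^u_j\phi(Y_j)$, and let $\mathrm{Var}_u(\phi)$ be the corresponding random variance. Points outside $\widehat C_b$ never rank strictly above points inside it, so for all sets $A,A'$,

$$P(A\setminus\widehat C_b)\,P(A'\cap\widehat C_b)\le(P\otimes P)\{(y,y')\in A\times A':u_b(y)\le u_b(y')\}.\tag{9}$$

For a function $g$ and a chosen center $m$, let $\bar g$ be $g-m$ clipped to $[-1,1]$. Then

$$\min\{1,|g(y)-g(y')|^2\}\le2\bar g(y)^2+2\bar g(y')^2.\tag{10}$$

If $m$ is a median of $g$ under some law, then $\mathbb E\bar g^2\le2\,\mathrm{Var}(\bar g)$ under that law, because mean and median differ by at most one standard deviation.

### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The upper bound is (3). With $v=u+\log w$ and $S=\sum_{j\ge2}e^{v(Y_j)}/q(Z_j)$, formula (4) gives

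$$\pi_v(y)\ge M\,\mathbb E\frac{q(y-Y)}{1+\|q\|_\infty e^{-v(y)}S}.$$

Apply Jensen's inequality given $Y$, using $\mathbb E[S\mid Y]=(M-1)\int e^v\,d\mu$. □

*Proof of Proposition 2.* Selection rules form a convex, weak-\* compact subset of $(L^\infty)^M$. The map $W\mapsto\pi_W$ is affine and continuous into $L^1(\mu)$ with its weak topology. The functional $J(\pi)=\int\sqrt{p^2+\pi^2}\,d\mu$ is strictly convex and norm-continuous, hence weakly lower semicontinuous. It therefore has a unique minimizer $\pi^\star=\pi_{W^\star}$ among marginals.

The necessary and sufficient first-order condition says that $W^\star$ minimizes $\mathbb E\sum_jW_j\{1+\rho(Y_j)^2\}^{-1/2}$. Equivalently,

$$W_j^\star>0\ \Longrightarrow\ \rho(Y_j)=\max_i\rho(Y_i)\quad\text{almost surely}.\tag{11}$$

This holds exactly when $\pi^\star=H_M$ on all superlevel sets of $\rho$, which proves existence and uniqueness. By (11), the set $\{\rho=\infty\}=\{\pi^\star=0\}$ has zero capacity and is therefore null. Also $\rho>0$ almost everywhere, since $\pi^\star$ is integrable.

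For a superlevel set $A$ at level $c>0$ and any $C$,

$$P(C)-cH_M(C)\le P(C)-c\pi^\star(C)\le P(A)-c\pi^\star(A)=P(A)-cH_M(A).$$

Thus $A$ solves (1). Finally, taking $A=\{\rho>1\}$ gives

$$\tfrac12\|\pi^\star-p\|_1=P(A)-H_M(A)\le P(A)-\pi_W(A)\le\tfrac12\|\pi_W-p\|_1.\qquad\square$$

### A.3 Stability lemmas

**Lemma 1** (Marginals determine rules uniformly)**.** *There is a sequence $\omega_N\to0$, depending only on $p,q$, such that for all real-valued $u,v$ and all $N$,*

$$\mathbb E\|W^u-W^v\|_1\le4N\|\pi_u-\pi_v\|_1+M^2\omega_N.$$

*Proof.* Put $g=u-v$ and $\delta=\|\pi_u-\pi_v\|_1$. For $I\subseteq\mathbb R$, let

$$D(I)=\sum_j(W^u_j-W^v_j)\mathbf 1\{g(Y_j)\in I\}.$$

Since $W^u$ is the tilt of $W^v$ by $e^g$, we have $D(I)\ge0$ pointwise for every upper half-line $I$. Hence $\mathbb E|D(I)|=\mathbb ED(I)\le\delta$ for these, and $\mathbb E|D(I)|\le2\delta$ for every interval or singleton.

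Cut $\mathbb R$ at the $i/N$-quantiles of $g(Y_1)$. This gives at most $2N$ cells, each a singleton or an open interval of probability at most $1/N$. The pairs $(y,y')$ whose $g$-values share an open cell have $\bar q\otimes\bar q$-measure at most $1/N$. The law of $(Y_1,Y_2)$ is absolutely continuous with respect to $\bar q\otimes\bar q$, so it gives every set that small a probability at most some $\omega_N\to0$.

Outside an event of probability $\binom M2\omega_N$, negatives in the same cell therefore have the same $g$-value. Their differences $W^u_j-W^v_j$ then share a sign, so $\|W^u-W^v\|_1=\sum_I|D(I)|$, summed over cells. On the exceptional event the norm is at most 2. Take expectations. □

**Lemma 2** (Coercivity)**.** *For $g=u-v$ and any center $m$, $\mathbb E\,\mathrm{Var}_v(\bar g)\le e^2\|\pi_u-\pi_v\|_1$.*

*Proof.* Both $\bar g$ and $g-\bar g$ are nondecreasing functions of $g$. Chebyshev's association inequality gives

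$$\langle\bar g\rangle_u\ge\langle\bar g\rangle_{v+\bar g}=\langle\bar g\rangle_v+\int_0^1\mathrm{Var}_{v+t\bar g}(\bar g)\,dt\ge\langle\bar g\rangle_v+e^{-2}\,\mathrm{Var}_v(\bar g).$$

The last step uses $W_j^{v+t\bar g}\ge e^{-2}W_j^v$. Take expectations and use $|\bar g|\le1$. □

### A.4 Proof of Theorem 1

*Part (i).* Put $x_b=\pi^\star/\pi_{u_b}$ and $d_b=\sum_jW^\star_j\log(W^\star_j/W^{u_b}_j)\ge0$. By (5),

$$W^{u_{b+1}}_j=W_j^{u_b}\,\frac{(\rho x_b)^\eta(Y_j)}{\langle(\rho x_b)^\eta\rangle_{u_b}}.$$

When $W_j^\star>0$, property (11) shows that deleting $\rho$ from this fraction can only decrease it. Therefore

$$d_{b+1}+\eta\sum_jW^\star_j\log x_b(Y_j)\le d_b+\log\langle x_b^\eta\rangle_{u_b}\le d_b+\langle x_b^\eta\rangle_{u_b}-1.$$

We have $\mathbb E\langle x_b^\eta\rangle_{u_b}=\int\pi_{u_b}^{1-\eta}(\pi^\star)^\eta\,d\mu\le1$. Also $\int(\log x_b)_-\,d\pi^\star\le\frac12\|\pi^\star-\pi_{u_b}\|_1$, so expectations are well defined and give

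$$\mathbb Ed_{b+1}+\eta k_b\le\mathbb Ed_b,\qquad k_b:=\mathrm{KL}(\pi^\star\|\pi_{u_b}).$$

Since $\mathbb Ed_0\le K$, telescoping proves the first claim. By the bound on the negative part and Pinsker's inequality, $\|\log x_b\|_{L^1(\pi^\star)}\le k_b+\sqrt{2k_b}$. Now (6) follows from Cauchy–Schwarz and

$$u_b-u_0=\eta b\log\rho+\eta\sum_{i<b}\log x_i.$$

*Part (ii).* By (i), $u_b/(\eta b)\to\log\rho$ in probability, so the right side of (9) vanishes in the limit for $A'=A^c$. If $P(A)\le1-\alpha$, the first factor on the left is the smaller one and tends to zero. If $P(A)\ge1-\alpha$, the same applies to the second.

*Part (iii).* By (i) and Lemma 1, $W^{u_b}$ is Cauchy in $L^1$. Its limit $W^\infty$ has marginal $\pi^\star$. Applying Lemma 1 to two runs shows that $W^\infty$ does not depend on $u_0$ or $\eta$.

Every subsequence has a further subsequence along which $W^{u_b}\to W^\infty$ almost surely; work along one. By permutation symmetry,

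$$\mathbb E[W_1^\infty\mid Y_1=y]=\frac{\pi^\star(y)}{M\bar q(y)}>0.$$

For almost every $y$, the set $S_y=\{z:\limsup_b[u_b(z)-u_b(y)]<\infty\}$ consequently has positive measure. If $Y_3,\dots,Y_M\in S_{Y_1}$, then $W_1^\infty+W_2^\infty>0$. As $(Y,Y_1,\dots,Y_M)$ has a positive density, the latter event has positive conditional probability given almost every value of $(Y_1,Y_2)$. On that event,

$$u_b(Y_1)-u_b(Y_2)\longrightarrow\log\frac{W_1^\infty q(Z_1)}{W_2^\infty q(Z_2)}.$$

The left side depends only on $(Y_1,Y_2)$, so it converges for almost every pair. The right side does not depend on the subsequence, which gives convergence in probability of the full sequence.

For two stages $a,b$, the quantity $P(\widehat C_a\setminus\widehat C_b)^2$ is at most the probability that $u_a(y)\ge u_a(y')$ and $u_b(y)\le u_b(y')$. If $\Lambda\ne0$ almost everywhere, this tends to zero, also when the stages come from different runs. The regions are thus Cauchy and have a common limit.

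*Part (iv).* If $0<P(A)<1$, the negatives meet both $A$ and $A^c$ with positive probability. All entries of $W^u$ are positive, so $\pi_u(A)<H_M(A)$. This proves necessity.

Conversely, the condition gives $P\le H_M$, so $\pi^\star=p$ by the last display of Section A.2. Pass to a subsequence along which the convergence in (iii) holds almost everywhere. For almost every $y_0$, the function $h=\Lambda(\cdot,y_0)$ is the almost-everywhere limit of $u_b-u_b(y_0)$.

Let $A$ be $\{h=\infty\}$ or $\{h>-\infty\}$. Then $u_b(y)-u_b(y')\to\infty$ for almost all $y\in A$, $y'\notin A$. Hence $P(A)=\pi^\star(A)=H_M(A)$, forcing $P(A)\in\{0,1\}$. So $h$ is almost everywhere $+\infty$, almost everywhere $-\infty$, or almost everywhere finite. By antisymmetry of $\Lambda$, the first two cases occur only for a null set of $y_0$. In the third, $W^h=W^\infty$ and $\pi_h=p$. □

### A.5 The approximate fixed point

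Write $\kappa=\kappa_M$. If $\|\nabla^2\ell\|\le L$, then integrating $p(y+h)\ge p(y)e^{h\cdot\nabla\ell(y)-L|h|^2/2}$ gives

$$\mathbb Ee^{h\cdot\nabla\ell(Y)}\le e^{L|h|^2/2}.\tag{12}$$

**Lemma 3** (Second-order cancellation)**.** *Under Assumption 2, $\|\pi_{\kappa\ell}-p\|_1=o(\sigma^2)$. In the setting of Theorem 3, $\kappa\le Cd$ and $\|\pi_{\kappa\ell}-p\|_1\le Cd^C\sigma^3$.*

*Proof.* Changing variables from the response to the selected negative gives $\pi_{\kappa\ell}(y)=p(y)\,\mathbb E\sum_ja_je^{F_j(\sigma)}$, where

$$F_j(\sigma)=\ell(y-\sigma\xi_j)-\ell(y)-\log\sum_ia_ie^{\kappa\{\ell(y+\sigma(\xi_i-\xi_j))-\ell(y)\}}.$$

Put $G=\nabla\ell(y)$, $Q=\nabla^2\ell(y)$, $\bar\xi=\sum a_i\xi_i$, $S=\sum a_i\xi_i\xi_i^\top$ and $V=S-\bar\xi\bar\xi^\top$. Then $F_j(0)=0$ and

$$F_j'(0)=-G\cdot\xi_j+\kappa\,G\cdot(\xi_j-\bar\xi),$$

$$F_j''(0)=\xi_j^\top Q\xi_j-\kappa\sum_ia_i(\xi_i-\xi_j)^\top Q(\xi_i-\xi_j)-\kappa^2G^\top VG.$$

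Consequently,

$$\sum_ja_jF_j'(0)=-G\cdot\bar\xi,\qquad\sum_ja_j\{F_j'(0)^2+F_j''(0)\}=\mathrm{tr}\big[(GG^\top+Q)(S-2\kappa V)\big].$$

Flipping the sign of any one $\xi_j$ preserves all the $a_i$. Thus $\mathbb E\bar\xi=0$ and $\mathbb E\,\mathrm{tr}\,V=\mathbb E\sum a_j(1-a_j)|\xi_j|^2$. By rotation invariance, $\mathbb ES$ and $\mathbb EV$ are multiples of the identity, so (7) gives $\mathbb E(S-2\kappa V)=0$. Both Taylor coefficients therefore vanish in expectation.

For the remainder, note that $a_jp(y)e^{F_j(\sigma)}\le p(y-\sigma\xi_j)$. For $\sigma\le1$, the bounded Hessian yields

$$a_jp(y)\,|(e^{F_j})''(\sigma)|\le C\,\big[p\,(1+|\nabla\ell|^2)\big](y-\sigma\xi_j)\,\big(1+\max_i|\xi_i|\big)^4.$$

The right side is continuous in $\sigma$. Its integral over $y$ and $\xi$ is finite by (12) and does not depend on $\sigma$. Generalized dominated convergence makes the second derivative $L^1$-continuous at zero, which gives the $o(\sigma^2)$ bound.

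For standard Gaussian $q_1$, we have $\nabla_{\xi_j}a_j=a_j(1-a_j)\xi_j$. With $m_M=\mathbb E\sum a_j|\xi_j|^2$, Gaussian integration by parts gives

$$m_M=d+\mathbb E\sum_ja_j(1-a_j)|\xi_j|^2,\qquad\kappa_M=\frac12+\frac d{2(m_M-d)}.\tag{13}$$

For $M=2$, $m_2-d=\mathbb E[T\tanh(T/2)]$ with $T=(|\xi_2|^2-|\xi_1|^2)/2$. This $T$ is the inner product of two independent standard Gaussian vectors, so $|T|$ is stochastically smallest at $d=1$. Hence $m_2-d\ge c$ and $\kappa\le Cd$.

In the setting of Theorem 3, $e^{-F_j}|(e^{F_j})'''|$ is bounded by a universal polynomial in $\kappa$, $\max_i|\xi_i|$ and $|\nabla\ell(y-\sigma\xi_j)|$. Integrating as above and using (12) bounds the third-order remainder by $Cd^C\sigma^3$. □

### A.6 Proof of Theorem 2

*Part (i).* Given $Y$, the variables $r_j=p(Y_j)/q(Z_j)$ are i.i.d., with $\mathbb E[r_j\phi(Y_j)\mid Y]=\int\phi\,dP$. Truncation at $t$ shows, for $|\phi|\le1$,

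$$\mathbb E\Big|\frac1M\sum_jr_j\phi(Y_j)-\int\phi\,dP\Big|\le\frac t{\sqrt M}+2\,\mathbb E\big[r_1\mathbf 1\{r_1>t\}\big].$$

Self-normalization changes the average by at most $|1-M^{-1}\sum r_j|$. Hence $\mathbb E|\langle\phi\rangle_\ell-\int\phi\,dP|\to0$ uniformly in $\phi$. It follows that $\|\pi_\ell-p\|_1\to0$ and that $\mathbb E\,\mathrm{Var}_\ell(\phi)-\mathrm{Var}_P(\phi)\to0$ uniformly.

Center $g_b=u_b-\ell$ at a $P$-median. Lemma 2, Theorem 1(i) and Proposition 2 give

$$\limsup_b\mathrm{Var}_P(\bar g_b)\le2e^2\|\pi_\ell-p\|_1+o(1)\to0.$$

Now apply (10) and Theorem 1(iii).

*Part (ii).* Fix a ball $B$, let $v=\kappa\ell$, and center $g_b=u_b-v$ at a Lebesgue median on $B$. Constants below do not depend on $b$ or on $\sigma\le1$.

On the event that $Y_1\in B$ and all $|\xi_j|\le2$, we have $W_1^vW_2^v\ge c$. Restricted to this event, $(Y_1,\xi_2-\xi_1)$ has density at least $c$ on $B\times\{|h|\le1\}$. Since $\mathrm{Var}_v(\phi)\ge W_1^vW_2^v\{\phi(Y_1)-\phi(Y_2)\}^2$,

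$$\int_{|h|\le1}\int_B\{\bar g_b(y+\sigma h)-\bar g_b(y)\}^2\,dy\,dh\le C\,\mathbb E\,\mathrm{Var}_v(\bar g_b).$$

We use the usual chaining proof of a nonlocal Poincaré inequality. Divide the segment from $y$ to $y+z$ into $N=\lceil\mathrm{diam}(B)/\sigma\rceil$ equal steps. Convexity of $B$ and Cauchy–Schwarz give

$$\int_{B\cap(B-z)}\{\bar g_b(y+z)-\bar g_b(y)\}^2\,dy\le N^2\int_B\{\bar g_b(y+z/N)-\bar g_b(y)\}^2\,dy.$$

Integrate over $|z|\le\mathrm{diam}(B)$ and substitute $z=N\sigma h$, whose Jacobian is bounded. With Lemma 2 and the choice of center, this yields

$$\int_B\bar g_b^2\,d\mu\le C\sigma^{-2}\|\pi_{u_b}-\pi_v\|_1.$$

By Theorem 1(i) and Proposition 2, the upper limit in $b$ is at most $2C\sigma^{-2}\|\pi_v-p\|_1$. Lemma 3 sends this to zero. Since $B$ is arbitrary, (10) proves the convergence of $\Lambda$.

By the strong law, $M^{-1}\sum1/q_1(\xi_j)\to\infty$, whereas the part of this average with $|\xi_j|\le r$ tends to the volume of that ball. The weights $a_j$ thus escape every ball, so $m_M\to\infty$. For Gaussian $q_1$, (13) then gives $\kappa_M\to1/2$.

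In either regime, (9) with $A=C^\star_\alpha$ and $A'=A^c$ gives

$$\limsup_b\tfrac14P(\widehat C_b\triangle C^\star_\alpha)^2\le(P\otimes P)\{\ell(y)>\ell(y'),\ \Lambda(y,y')\le0\}\to0.\qquad\square$$

### A.7 Proof of Theorem 3

Let $v=\kappa\ell$. The unnormalized rule $\widetilde W_j=W_j^{u_b}(p/\pi_{u_b})(Y_j)$ has marginal $p$ and normalizes to $W^{u_{b+1}}$. Therefore

$$\|\pi_{u_{b+1}}-p\|_1\le\mathbb E\Big|1-\sum_j\widetilde W_j\Big|\le\|\pi_{u_b}-p\|_1.$$

This monotonicity, Theorem 1(i), Proposition 2 and Lemma 3 give

$$\|\pi_{u_b}-\pi_v\|_1\le2\|\pi_v-p\|_1+\sqrt{2K/b}\le Cd^C\sigma^3+\sqrt{2K/b}.\tag{14}$$

Set $R^2=C_0\{d+\log(1/\sigma)\}$ for a large universal $C_0$. If $\kappa\sigma R^2>1$, then $d^2\sigma^{1/2}\ge c$ and (8) is trivial. Assume otherwise.

Put $\theta=(\xi_1+\xi_2)/\sqrt2$, $\zeta=(\xi_2-\xi_1)/\sqrt2$ and $U=(Y_1+Y_2)/2$. The event $\mathcal G=\{|\zeta|\le R,\ |\nabla\ell(U)|\le R\}$ is determined by $(Y_1,Y_2)$. Since $|\nabla\ell(U)|\le|\nabla\ell(Y)|+|\theta|$, (12) gives $\mathbb P(\mathcal G^c)\le\sigma^3$. On $\mathcal G$,

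$$\big|\log(W_2^v/W_1^v)-\theta\cdot\zeta\big|=\kappa|\ell(Y_2)-\ell(Y_1)|\le C.$$

Given $(Y_1,Y_2)$, the law of $\theta$ is the standard Gaussian tilted by $\exp\{\ell(U-\sigma\theta/\sqrt2)-\ell(U)\}$. On $\mathcal G$, the exponent is at most $1+2|\theta|^2/R^2$ in absolute value. The normalized tilt is therefore at least $c$ on $\{|\theta|\le R\}$. The Gaussian probability of $\{|\theta\cdot\zeta|\le1,\ |\theta|\le R\}$ is at least $c/R$, so

$$\mathbb E[W_1^vW_2^v\mid Y_1,Y_2]\ge c/R\quad\text{on }\mathcal G.$$

Center $g_b$ at a median of $g_b(Y_1)$, and put $\Delta=\bar g_b(Y_1)-\bar g_b(Y_2)$. Since $\mathrm{Var}_v(\bar g_b)=W_1^vW_2^v\Delta^2$, Lemma 2 gives

$$\mathbb E\Delta^2\le CR\,\|\pi_{u_b}-\pi_v\|_1+4\sigma^3.\tag{15}$$

Let $\psi(y)=\mathbb E\,\bar g_b(y+\sigma\xi_1)$. Then $\sigma\nabla\psi(y)=\mathbb E[\xi_1\bar g_b(y+\sigma\xi_1)]$, and Bessel's inequality gives $\sigma^2|\nabla\psi(y)|^2\le\mathrm{Var}\,\bar g_b(y+\sigma\xi_1)$. The law of total variance and the Poincaré inequality imply

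$$\mathbb E\,\bar g_b(Y_1)^2\le2\,\mathrm{Var}\,\bar g_b(Y_1)\le(1+C_P/\sigma^2)\,\mathbb E\Delta^2.$$

Replacing $Y_1$ by $Y$ costs at most $\|\bar q-p\|_1\le\sigma\,\mathbb E|\xi_1|\,\mathbb E|\nabla\ell(Y)|\le\sigma d$. Combining this with (10), (14), (15) and $R\le C\sqrt{d/\sigma}$ proves (8). □
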